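\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\W}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathrm F}
\newcommand{\cls}{\mathfrak A}
\newcommand{\ft}[1]{\widetilde{\mathbf #1}}
\newcommand{\wh}{\widehat}
\newcommand{\ekl}{\varepsilon_{k,\ell}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\rank}{rank}
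\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator*{\argmin}{argmin}

\title{The exact dimension-free minimax error of slice-based algorithms\\ for tensor least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized extended Kaczmarz algorithms solve inconsistent t-product systems with one horizontal slice and one lateral slice of the sensing tensor per step. For tensor least squares, Du and Sun bounded the error in terms of two contraction factors $1-p$ and $1-q$. We prove that, over tensors of all sizes with these factors, the smallest worst-case normalized mean squared error attainable from $k$ horizontal and $\ell$ lateral slices is exactly $1-(1-(1-p)^k)(1-(1-q)^\ell)$. A reordering of the extended Kaczmarz steps attains this value. The lower bound holds even if the slices and a limited number of scalar parameters are chosen with full knowledge of the data. It therefore covers greedy, block and momentum variants, when their cost is the number of slices that enter the updates. For sparse tensor recovery with a bounded signal level, the same expression gives the minimax error per entry up to factors independent of $k$, $\ell$ and the dimensions.
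\end{abstract}

\section{Introduction}

Let $\A\in\R^{N_1\times N_2\times N_3}$ be a nonzero sensing tensor, let $\B\in\R^{N_1\times K\times N_3}$, and let $*$ be the t-product \cite{KM}. For a strongly convex function $f$, Du and Sun \cite{DS} studied the recovery model
\begin{equation}\label{mp}
\wh\X=\argmin_{\X\in\R^{N_2\times K\times N_3}}f(\X),\quad\text{s.t.}\quad \A^\top*\A*\X=\A^\top*\B .
\end{equation}
Their randomized regularized extended Kaczmarz (RREK) algorithm extends a method of Chen and Qin \cite{CQ} to inconsistent measurements. Its analysis involves the smallest nonzero singular value $\sigma$ of $\bcirc(\A)$ and the numbers
$$\lambda_{\rm r}=\max_i\frac{\|\A_{i,:,:}\|_2^2}{\|\A_{i,:,:}\|_\F^2},\qquad
\lambda_{\rm c}=\max_j\frac{\|\A_{:,j,:}\|_2^2}{\|\A_{:,j,:}\|_\F^2},\qquad
R=\frac{\|\A*\A^\dag*\B\|_\F}{\sigma},$$
where zero slices are ignored. For $p,q\in(0,1)$, let $\cls(p,q)$ be the set of problems $(\A,\B)$, of all sizes, with $R>0$ and
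\begin{equation}\label{class}
\frac{\sigma^2}{\lambda_{\rm r}\|\A\|_\F^2}\ge p,\qquad \frac{\sigma^2}{\lambda_{\rm c}\|\A\|_\F^2}\ge q .
\end{equation}
For $f=\frac12\|\cdot\|_\F^2$, RREK is called the tensor randomized extended Kaczmarz (TREK) algorithm. With stepsizes $1/\lambda_{\rm r}$ and $1/\lambda_{\rm c}$ and a zero initial guess, \cite[Corollary 4.1]{DS} gives
\begin{equation}\label{old}
\E\|\X^{(k)}-\A^\dag*\B\|_\F^2\le c_\delta\big((1+\delta)\max\{1-p,1-q\}\big)^kR^2
\end{equation}
on $\cls(p,q)$ for every $\delta>0$, where $c_\delta$ depends only on $\delta$. Du and Sun suggest block, averaging, greedy and two-subspace strategies as the next step. In this paper, we determine how far any such strategy can improve (\ref{old}).

The estimate (\ref{old}) descends from those for the randomized Kaczmarz algorithm \cite{SV} and its extended version \cite{ZF}. There are now many tensor variants, including greedy block and momentum methods, e.g., \cite{MM,MT,JSY,JKY}. Less is known about lower bounds. The matrix estimates are sharp for the particular algorithms they describe \cite{SV,Du}. Lower bounds for classes of algorithms are available for span methods with uniformly random coordinates \cite{LS}, for methods that see only part of the right-hand side \cite{EGW}, and for matrix-vector algorithms \cite{DEM}. These results do not treat slices chosen with knowledge of the whole problem, as in a greedy rule. In fact, a matrix satisfying (\ref{class}) has rank at most $1/\max\{p,q\}$, and that many well-chosen rows and columns determine it. For tensors, the same indices must serve every Fourier frequency. This coupling is a known difficulty in tensor cross approximation \cite{ALA}, and it is the source of our lower bound.

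We count the distinct slices from which the output is built, and allow the slices and a limited number of parameters to be chosen with full knowledge of $(\A,\B)$; see Definition \ref{model}. Put
\begin{equation}\label{eps}
\ekl:=1-\big(1-(1-p)^k\big)\big(1-(1-q)^\ell\big).
\end{equation}
Our main result is that the minimax value of $\E\|\X-\A^\dag*\B\|_\F^2/R^2$ on $\cls(p,q)$, with $k$ horizontal and $\ell$ lateral slices, equals $\ekl$ for all $k,\ell\ge1$. Thus the factor $(1+\delta)^k$ can be removed from (\ref{old}) by changing the algorithm, but neither $1-p$ nor $1-q$ can be lowered in a dimension-free bound. The lower bound applies to every least squares solution whose norm is within a fixed factor of the minimum, so it also applies to regularized models. Conversely, for every finite strongly convex $f$, given a bound on a dual solution, we attain the order $\ekl$ by solving a convex subproblem built from the sampled slices. This needs neither the strong admissibility assumed in \cite{DS} nor the error bound used for linear convergence in \cite{SLTW}. Finally, for $p=q=1/\kappa$ with an integer $\kappa\ge2$, we determine to leading order how the required number of slices depends on the accuracy and on the tube length $N_3$.

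Section 2 collects the tools and defines the class of algorithms. Section 3 proves the lower bound. Section 4 gives matching algorithms for tensor least squares and for sparse tensor recovery. Section 5 treats a prescribed tube length, and section 6 discusses the scope of the results.

\section{Preliminaries}

\subsection{Basic notation}
Tensors are calligraphic, matrices and vectors are bold, and $[n]=\{1,\ldots,n\}$. We write $\mathbf e_i$ for a coordinate vector and $\dag$ for the Moore--Penrose pseudoinverse. The subtensors $\A_{I,:,:}$ and $\A_{:,J,:}$ consist of the horizontal slices indexed by $I$ and the lateral slices indexed by $J$. The submatrices $\mathbf A(I,:)$ and $\mathbf A(:,J)$ are defined in the same way. A \emph{least squares solution} is a tensor that satisfies the constraint in (\ref{mp}). Throughout, $k,\ell\ge1$ are integers. Note that $\max\{(1-p)^k,(1-q)^\ell\}\le\ekl$.

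\subsection{Tensor basics}
If $\A$ has frontal slices $\mathbf A_1,\ldots,\mathbf A_{N_3}$, its \emph{Fourier slices} are
$$\ft A_\omega=\sum_{s=1}^{N_3}\exp\big(-2\pi\mathrm i\,\omega(s-1)/N_3\big)\mathbf A_s,\qquad \omega\in\mathbb Z/N_3\mathbb Z .$$
The following facts are standard \cite{KM}. A tensor is real if and only if $\ft A_{-\omega}$ is the complex conjugate of $\ft A_\omega$ for every $\omega$. The Fourier slices of $\A*\X$, $\A^\top$ and $\A^\dag$ are $\ft A_\omega\ft X_\omega$, $\ft A_\omega^{\mathrm H}$ and $\ft A_\omega^\dag$. The nonzero singular values of the block circulant matrix $\bcirc(\A)$ are those of all the $\ft A_\omega$ together, and
\begin{equation}\label{pars}
\|\A\|_2=\max_\omega\|\ft A_\omega\|_2,\qquad \|\A\|_\F^2=\frac1{N_3}\sum_\omega\|\ft A_\omega\|_\F^2 .
\end{equation}
Let $\ran_K(\A^\top)=\{\A^\top*\Y:\Y\in\R^{N_1\times K\times N_3}\}$. We have $\|\A*\X\|_\F\ge\sigma\|\X\|_\F$ on this space. In particular, $\|\A^\dag*\B\|_\F\le R$.

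The \emph{tubal rank} of $\A$ is $\max_\omega\rank\ft A_\omega$. We have $\|\ft A_\omega\|_\F^2\le\sum_i\|\A_{i,:,:}\|_2^2\le\lambda_{\rm r}\|\A\|_\F^2$, and likewise for lateral slices. Hence (\ref{class}) implies
\begin{equation}\label{rank}
\rank\ft A_\omega\le\frac{\|\ft A_\omega\|_\F^2}{\sigma^2}\le\frac1{\max\{p,q\}} .
\end{equation}

\subsection{Probability basics}
The first lemma is the Chernoff bound for negatively associated variables \cite{DR}. Its variables are negatively associated by the results of \cite{JP} on permutation distributions, independent unions, and monotone functions of disjoint subfamilies.

\begin{lemma}[\cite{JP,DR}]\label{na}
Consider the entries of finitely many independent random vectors, each a uniformly random permutation of a fixed $0$--$1$ vector. Let $W$ be a sum of $[0,1]$-valued, coordinatewise nonincreasing functions of pairwise disjoint sets of these entries. Then, for $0<\eta<1$,
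$$\mathbb P\big(W\le(1-\eta)\E W\big)\le\exp(-\eta^2\,\E W/2).$$
\end{lemma}

The second lemma is a standard subgaussian estimate.

\begin{lemma}\label{subg}
Let $\mathbf w_1,\ldots,\mathbf w_s$ be pairwise orthogonal real vectors of norm at most one, and let $\mathbf P$ be an orthogonal projector of rank at most $d$. If $\zeta_1,\ldots,\zeta_s$ are independent uniform signs, then $\E\exp\big(\frac14\|\mathbf P\sum_i\zeta_i\mathbf w_i\|^2\big)\le2^{d/2}$.
\end{lemma}

\begin{proof}
Let $\mathbf z$ be an independent standard Gaussian vector in the range of $\mathbf P$. The expectation equals
$$\E\exp\Big(\frac1{\sqrt2}\sum_i\zeta_i\langle\mathbf z,\mathbf w_i\rangle\Big)\le\E\exp\Big(\frac14\sum_i\langle\mathbf z,\mathbf w_i\rangle^2\Big)\le\E\exp\Big(\frac14\|\mathbf z\|^2\Big)\le2^{d/2},$$
where we used $\cosh x\le\exp(x^2/2)$ and Bessel's inequality.
\end{proof}

\subsection{The TREK algorithm and slice-based algorithms}
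The TREK algorithm, with the stepsizes used in (\ref{old}), starts from $\Z=\B$ and $\X=0$ and alternates the steps
\begin{align}
\Z&\leftarrow\Z-\frac{\A_{:,j,:}*(\A_{:,j,:})^\top*\Z}{\lambda_{\rm c}\|\A_{:,j,:}\|_\F^2},\label{zstep}\\
\X&\leftarrow\X-\frac{(\A_{i,:,:})^\top*(\A_{i,:,:}*\X-\B_{i,:,:}+\Z_{i,:,:})}{\lambda_{\rm r}\|\A_{i,:,:}\|_\F^2}.\label{xstep}
\end{align}
The indices are drawn independently with probabilities
\begin{equation}\label{prob}
\mathbb P(j)=\|\A_{:,j,:}\|_\F^2/\|\A\|_\F^2,\qquad \mathbb P(i)=\|\A_{i,:,:}\|_\F^2/\|\A\|_\F^2 .
\end{equation}
By \cite[Theorem 3.1]{DS}, the result $\Z^{(\ell)}$ of $\ell$ steps (\ref{zstep}) satisfies, on $\cls(p,q)$,
\begin{equation}\label{zrate}
\E\|\Z^{(\ell)}-(\B-\A*\A^\dag*\B)\|_\F^2\le(1-q)^\ell\sigma^2R^2 .
\end{equation}
Accelerated variants often use the full residual to choose slices and stepsizes. The following definition grants them this information free of charge.

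\begin{definition}[$(k,\ell)$-algorithm]\label{model}
A $(k,\ell)$-algorithm consists of a \emph{selector}, which knows $(\A,\B)$, and a \emph{solver}. It proceeds as follows.
\begin{enumerate}
\item The selector chooses $I\subseteq[N_1]$ and $J\subseteq[N_2]$ with $|I|\le k$ and $|J|\le\ell$, and a word $\mathsf s\in\{0,1\}^b$.
\item The solver receives the dimensions, $I$, $J$, $\mathsf s$, $\A_{I,:,:}$, $\A_{:,J,:}$, all of $\B$, and the Frobenius and spectral norms of all horizontal and lateral slices of $\A$. It returns a linear subspace $\mathbb V\subseteq\R^{N_2\times K\times N_3}$ of dimension at most $d$.
\item The selector chooses the output $\X\in\mathbb V$.
\end{enumerate}
Both parties are arbitrary measurable maps and may share a random seed. The integers $b\ge0$ and $d\ge1$ may depend on the dimensions, subject to $b+d=o(N_3)$ as $N_3\to\infty$ with $N_1,N_2,K$ fixed.
\end{definition}

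An ordinary algorithm that adaptively reads at most $k$ horizontal and $\ell$ lateral slices is covered with $b=0$ and $d=1$, since the solver can replay it from the seed. Its running time and memory are unrestricted. In particular, $k$ iterations of RREK from $\Y^{(0)}=0$, with stepsizes computed from the slice norms, form a $(k,k)$-algorithm.

A fixed number of greedy, block, averaged or momentum steps is covered as well, provided that the updates involve at most $k$ horizontal and $\ell$ lateral slices. The word $\mathsf s$ records which slices enter which step. Each new iterate is a linear combination of earlier iterates and of their images under affine maps built from those slices and $\B$. Expanding the recursion puts the output in the span of a bounded number of tensors that do not depend on the coefficients. The coefficients may therefore be arbitrary functions of $(\A,\B)$, such as exact line search parameters. For nonlinear updates, scalars of fixed precision can be passed through $\mathsf s$.

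\section{The lower bound}

We build tensors whose Fourier slices consist of disjoint rank-one blocks with unknown signs. The positions of the blocks vary with the frequency, so that every choice of slices leaves many blocks undetermined. The placement resembles random constructions of hypergraphs without small transversals \cite{Alon}, and the use of signs follows the idea of Assouad's method \cite{Ass}.

Let $p,q\in(0,1)$ be rational. Fix numbers $\sigma_1\ge\cdots\ge\sigma_r=1$ such that
\begin{equation}\label{spec}
\sigma_1^2,\ldots,\sigma_r^2\in\mathbb Q,\qquad \kappa:=\sigma_1^2+\cdots+\sigma_r^2\le1/\max\{p,q\},
\end{equation}
and let $m$ of them be equal to one. The choice $r=1$ is always possible. Choose positive integers $g$ and $n\ge\max\{k,\ell\}$ such that $gp\kappa$, $gq\kappa$, $n/g$, and all $p\sigma_a^2n$ and $q\sigma_a^2n$ are integers. Let $L\ge1$ be an integer, let $t>0$, and take
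$$N_1=N_2=n,\qquad K=1,\qquad N_3\ge2gL+1 .$$

Partition $[p\kappa n]$ into sets $S_1,\ldots,S_r$ with $|S_a|=p\sigma_a^2n$, and $[q\kappa n]$ into sets $T_1,\ldots,T_r$ with $|T_a|=q\sigma_a^2n$. Fix $i_a\in S_a$. Let $\pi_h$ and $\psi_h$, $h\in[L]$, be permutations of $[n]$, to be chosen in Lemma \ref{design}. A \emph{block} is a pair $\xi=(\omega,a)\in[gL]\times[r]$. Writing $\omega=cL+h$ with $0\le c<g$ and $h\in[L]$, and adding modulo $n$, we set
$$S_\xi=\pi_h(S_a+cn/g),\qquad T_\xi=\psi_h(T_a+cn/g),\qquad i_\xi=\pi_h(i_a+cn/g).$$
Let $\mathbf u_\xi\in\R^n$ have entries $\pm|S_\xi|^{-1/2}$ on $S_\xi$ and zeros elsewhere. Let $\mathbf v_\xi\in\R^n$ have entries $\pm|T_\xi|^{-1/2}$ on $T_\xi$ and zeros elsewhere. For $\omega\in[gL]$, define
\begin{equation}\label{family}
\ft A_\omega=\ft A_{-\omega}=\sum_{a=1}^r\sigma_a\mathbf u_{(\omega,a)}\mathbf v_{(\omega,a)}^\top,\qquad
\ft B_\omega=\ft B_{-\omega}=t\sqrt{pn}\sum_{a:\,\sigma_a=1}\mathbf e_{i_{(\omega,a)}} ,
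\end{equation}
and let all other Fourier slices be zero. The tensors $\A$ and $\B$ are real, and $\B$ does not depend on the signs. Let $\Xi$ be the set of blocks with $\sigma_a=1$, and let $M=|\Xi|=mgL$. For $\xi\in\Xi$, let $\theta_\xi\in\{\pm1\}$ be the sign of entry $i_\xi$ of $\mathbf u_\xi$.

\begin{lemma}\label{norms}
For all permutations and signs, the problem (\ref{family}) has $\sigma=1$ and satisfies (\ref{class}) with two equalities. The Frobenius and spectral norms of its horizontal and lateral slices do not depend on the signs. Moreover,
\begin{equation}\label{sol}
\ft A_\omega^\dag\ft B_\omega=t\sum_{a:\,\sigma_a=1}\theta_{(\omega,a)}\mathbf v_{(\omega,a)}\quad(\omega\in[gL]),\qquad R^2=\|\A^\dag*\B\|_\F^2=\frac{2t^2M}{N_3}.
\end{equation}
\end{lemma}

\begin{proof}
The blocks of one frequency occupy disjoint rows and disjoint columns. Hence (\ref{family}) is a singular value decomposition of $\ft A_\omega$. Together with (\ref{pars}), this gives $\sigma=1$ and (\ref{sol}).

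Every nonzero row of $\ft A_\omega$ has squared norm $\sigma_a^2/|S_a|=1/(pn)$. The $g$ translates of $[p\kappa n]$ by multiples of $n/g$ cover each point exactly $gp\kappa$ times. Thus each row is nonzero for exactly $gp\kappa L$ frequencies in $[gL]$, and
$$\|\A_{i,:,:}\|_2^2=\frac1{pn},\qquad\|\A_{i,:,:}\|_\F^2=\frac{2gL\kappa}{nN_3}\qquad(i\in[n]).$$
It follows that $\lambda_{\rm r}\|\A\|_\F^2=1/p$. The same computation for columns gives $\lambda_{\rm c}\|\A\|_\F^2=1/q$.
\end{proof}

Call $\xi\in\Xi$ \emph{hidden} from $(I,J)$ if $i_\xi\notin I$ and at least one of $I\cap S_\xi$ and $J\cap T_\xi$ is empty. Put
$$W(I,J)=\sum_{\xi\ \rm hidden}\frac{|T_\xi\setminus J|}{|T_\xi|}.$$
Let $Q$ be the number of pairs $(I,J)$ of subsets of $[n]$ with $|I|\le k$ and $|J|\le\ell$, and let
\begin{equation}\label{wbar}
\varphi_{\rm r}=\frac{\binom{n-pn}{k}}{\binom nk},\qquad
\varphi_{\rm c}=\frac{\binom{n-qn}{\ell}}{\binom n\ell},\qquad
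\bar w=\varphi_{\rm r}\Big(1-\frac\ell n\Big)+\Big(1-\frac kn-\varphi_{\rm r}\Big)\varphi_{\rm c}.
\end{equation}
The next lemma places the blocks so that no choice of slices is much better than a random one.

\begin{lemma}\label{design}
If $0<\eta<1$ and
\begin{equation}\label{cond}
\eta^2mL\bar w>2\ln(gQ),
\end{equation}
then the permutations can be chosen so that $W(I,J)\ge(1-\eta)\bar wM$ whenever $|I|\le k$ and $|J|\le\ell$.
\end{lemma}

\begin{proof}
The contribution of a block to $W(I,J)$ does not increase when $I$ or $J$ is enlarged. So we may assume that $|I|=k$ and $|J|=\ell$. Choose all permutations independently and uniformly, and fix $(I,J)$.

For $\xi\in\Xi$, the event $I\cap S_\xi=\emptyset$ has probability $\varphi_{\rm r}$. Given this event, the expected contribution of $\xi$ is $1-\ell/n$. The event that $I\cap S_\xi\ne\emptyset$ and $i_\xi\notin I$ has probability $1-k/n-\varphi_{\rm r}$. Given this event, the contribution is one with probability $\varphi_{\rm c}$ and zero otherwise. The expected contribution of $\xi$ is therefore $\bar w$.

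Now also fix $c$, and consider the indicators of the events $\pi_h(x)\in I$ and $\psi_h(y)\in J$. The contribution of $(cL+h,a)$ is a nonincreasing function of the indicators with this $h$ and with $x\in S_a+cn/g$ or $y\in T_a+cn/g$. These sets of indicators are disjoint for distinct $(h,a)$. By Lemma \ref{na} and (\ref{cond}), the probability that the $mL$ blocks with this $c$ contribute at most $(1-\eta)\bar wmL$ is less than $1/(gQ)$. A union bound over $(I,J,c)$ completes the proof.
\end{proof}

We now convert hidden blocks into error.

\begin{lemma}\label{finite}
Assume (\ref{cond}), and fix permutations as in Lemma \ref{design}. Let $C\ge1$, consider a $(k,\ell)$-algorithm, and put $\Lambda=4\ln(2^{b+d/2}Q/\eta)$. There is a choice of signs in (\ref{family}) for which, with probability at least $1-\eta$, the output satisfies
\begin{equation}\label{fa}
\|\X-\A^\dag*\B\|_\F^2\ge\Big((1-\eta)\bar w-\frac\Lambda M\Big)R^2
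\end{equation}
and, for all least squares solutions $\X'$ with $\|\X'\|_\F\le CR$,
\begin{equation}\label{fb}
\|\X-\X'\|_\F^2\ge\bigg((1-\eta)\bar w-2C\sqrt{\frac{\ell}{qn}}-2(C+1)\sqrt{\frac\Lambda M}\bigg)R^2 .
\end{equation}
\end{lemma}

\begin{proof}
Define a linear map into $\R^{[gL]\times[n]}$ by $\Phi(\X)=t^{-1}(\operatorname{Re}\ft X_\omega)_{\omega\in[gL]}$. We regard $\mathbf v_{(\omega,a)}$ as a vector in this space supported at frequency $\omega$. By (\ref{pars}) and (\ref{sol}),
\begin{equation}\label{phi}
\frac{\|\X\|_\F^2}{R^2}\ge\frac{\|\Phi(\X)\|^2}M\quad\text{for all real }\X,\qquad
\mathbf x:=\Phi(\A^\dag*\B)=\sum_{\xi\in\Xi}\theta_\xi\mathbf v_\xi .
\end{equation}

Let all signs be independent and uniform. Fix the seed and a triple $(I,J,\mathsf s)$, which need not be the selector's choice. Let $\mathbb V$ be the solver's answer for this triple. Let $\mathbf D$ be the coordinate projector onto the union of the sets $\{\omega\}\times(T_\xi\setminus J)$ over the hidden blocks $\xi=(\omega,a)$. It does not depend on the signs. Let $\mathbf P$ be the orthogonal projector onto $\mathbf D\Phi(\mathbb V)$, and write
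$$\mathbf w=\mathbf D\mathbf x=\sum_{\xi\ \rm hidden}\mathbf w_\xi,\qquad \mathbf w_\xi=\theta_\xi\mathbf D\mathbf v_\xi .$$
The vectors $\mathbf w_\xi$ have disjoint supports and norm at most one, and $\|\mathbf w\|^2=W(I,J)$.

Draw a further independent uniform sign $\zeta_\xi$ for each hidden block, and modify the problem as follows.
\begin{itemize}
\item If $I\cap S_\xi=\emptyset$, multiply the entries of $\mathbf v_\xi$ on $T_\xi\setminus J$ by $\zeta_\xi$. This affects $\ft A_{\pm\omega}$ only on $S_\xi\times(T_\xi\setminus J)$.
\item Otherwise, $i_\xi\notin I$ and $J\cap T_\xi=\emptyset$. Multiply entry $i_\xi$ of $\mathbf u_\xi$ by $\zeta_\xi$. This affects $\ft A_{\pm\omega}$ only on $\{i_\xi\}\times T_\xi$.
\end{itemize}
In both cases $\mathbf w_\xi$ becomes $\zeta_\xi\mathbf w_\xi$, and no row in $I$ or column in $J$ changes. By Lemma \ref{norms}, the entire input of the solver is unchanged, and so is $\mathbf P$. The modified problem has the same distribution as the original one. Lemma \ref{subg}, applied conditionally on the original signs, yields
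$$\E\exp\Big(\frac14\|\mathbf P\mathbf w\|^2\Big)=\E\exp\Big(\frac14\Big\|\mathbf P\sum_{\xi\ \rm hidden}\zeta_\xi\mathbf w_\xi\Big\|^2\Big)\le2^{d/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\eta$ over the signs,
\begin{equation}\label{good}
\|\mathbf P\mathbf w\|^2\le\Lambda\quad\text{for all $2^bQ$ triples }(I,J,\mathsf s).
\end{equation}
This is true for each seed. By Fubini's theorem, there is one choice of signs for which (\ref{good}) holds with probability at least $1-\eta$ over the seed.

Assume (\ref{good}), take the triple chosen by the selector, and write $W=W(I,J)$ and $\mathbf y=\Phi(\X)$. Since $\mathbf D\mathbf y$ lies in the range of $\mathbf P$,
$$\|\mathbf x-\mathbf y\|^2\ge\|\mathbf w-\mathbf D\mathbf y\|^2\ge\|\mathbf w\|^2-\|\mathbf P\mathbf w\|^2\ge W-\Lambda .$$
Together with (\ref{phi}) and Lemma \ref{design}, this proves (\ref{fa}).

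For (\ref{fb}), put $\mathbf x'=\Phi(\X')$, so that $\|\mathbf x'\|\le C\sqrt M$. Since $\bar w\le1$, there is nothing to prove if $\|\mathbf x'-\mathbf y\|^2>M$. Thus we may assume that $\|\mathbf y\|\le(C+1)\sqrt M$, and then
$$\langle\mathbf w,\mathbf y\rangle=\langle\mathbf P\mathbf w,\mathbf D\mathbf y\rangle\le(C+1)\sqrt{M\Lambda}.$$
The normal equations give $\A^\dag*\A*\X'=\A^\dag*\B$, and hence $\langle\theta_\xi\mathbf v_\xi,\mathbf x'\rangle=1$ for all $\xi\in\Xi$. There are at least $W$ hidden blocks. The vectors $\theta_\xi\mathbf v_\xi-\mathbf w_\xi$ have disjoint supports and squared norm at most $\ell/(qn)$. Therefore,
$$\langle\mathbf w,\mathbf x'\rangle\ge W-\Big\|\sum_{\xi\ \rm hidden}(\theta_\xi\mathbf v_\xi-\mathbf w_\xi)\Big\|\,\|\mathbf x'\|\ge W-CM\sqrt{\frac\ell{qn}} .$$
Substituting the last two estimates into $\|\mathbf x'-\mathbf y\|^2\ge2\langle\mathbf w,\mathbf x'-\mathbf y\rangle-W$ proves (\ref{fb}).
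\end{proof}

Letting the dimensions grow gives the main lower bound.

\begin{theorem}\label{main}
Let $p,q,\delta\in(0,1)$ and $C\ge1$. For every $(k,\ell)$-algorithm, there is a problem in $\cls(p,q)$ with $\|\A^\dag*\B\|_\F=R$ on which, with probability at least $1-\delta$, the output satisfies
$$\|\X-\X'\|_\F^2\ge(1-\delta)\,\ekl R^2$$
for all least squares solutions $\X'$ with $\|\X'\|_\F\le CR$. The value of $R$ may be prescribed as any positive function of the dimensions. If $p$ and $q$ are rational, one may also require equality in (\ref{class}), and prescribe any list $\sigma_1\ge\cdots\ge\sigma_r=1$ satisfying (\ref{spec}) as the nonzero singular values of every nonzero Fourier slice of $\A$.
\end{theorem}

\begin{proof}
First let $p$ and $q$ be rational, and fix $g$. As $n\to\infty$ through admissible values, $\varphi_{\rm r}\to(1-p)^k$ and $\varphi_{\rm c}\to(1-q)^\ell$, so $\bar w\to\ekl$. Take $\eta=\delta/2$, and fix $n$ so large that
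$$(1-\eta)\bar w-2C\sqrt{\ell/(qn)}>(1-\delta)\ekl .$$
Now let $L\to\infty$ with $N_3=2gL+1$. The number $Q$ is fixed and $b+d=o(N_3)$, so (\ref{cond}) eventually holds and $\Lambda/M\to0$. Fix a large $L$, choose $t$ to give the prescribed value of $R$, and apply (\ref{fb}).

For general $p$ and $q$, apply this case with $\delta/2$ and nearby rationals $p'\ge p$ and $q'\ge q$. The result follows because $\cls(p',q')\subseteq\cls(p,q)$ and (\ref{eps}) is continuous in $(p,q)$.
\end{proof}

\begin{remark}
The inequality in (\ref{spec}) is necessary by (\ref{rank}). Thus, for rational data, knowing a common spectrum of the nonzero Fourier slices does not lower the bound. As $L\to\infty$, the construction has $\|\A\|_\F^2/\sigma^2\to\kappa$, $\lambda_{\rm r}\to1/(p\kappa)$ and $\lambda_{\rm c}\to1/(q\kappa)$. For $r=1$, the matrix $\bcirc(\A)$ is a partial isometry, and the difficulty comes entirely from $\lambda_{\rm r}$ and $\lambda_{\rm c}$. These two constants enter \cite{DS} through stepsize restrictions, but they limit every $(k,\ell)$-algorithm.
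\end{remark}

\section{Special cases with matching algorithms}

\subsection{Tensor least squares}
Here $f=\frac12\|\cdot\|_\F^2$ and $\wh\X=\A^\dag*\B$. Algorithm 1 performs all lateral steps of TREK before the horizontal ones. For matrices, this ordering is mentioned in \cite{ZF} and was advocated by Dumitrescu \cite{Dum} on heuristic and experimental grounds. Its analysis below adapts the usual one for Kaczmarz steps with a perturbed right-hand side \cite{Nee,SLTW}. What is new is that the resulting bound is the minimax value.

\begin{center}
\begin{tabular}{p{0.94\textwidth}}
\toprule
{\bf Algorithm 1:} The two-phase TREK algorithm\\
\midrule
\quad{\bf Input}: $\A$, $\B$, and the numbers of steps $k$ and $\ell$.\\
\quad{\bf Initialize}: $\Z=\B$ and $\X=0$.\\
\quad{\bf for} $s=1,\ldots,\ell$ {\bf do} draw $j$ according to (\ref{prob}) and apply (\ref{zstep}).\\
\quad{\bf for} $s=1,\ldots,k$ {\bf do} draw $i$ according to (\ref{prob}) and apply (\ref{xstep}).\\
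\quad{\bf Output}: $\X$.\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}\label{minimax}
For all $p,q\in(0,1)$ and $k,\ell\ge1$,
$$\inf_{(k,\ell)\text{-algorithms}}\ \sup_{(\A,\B)\in\cls(p,q)}\frac{\E\|\X-\A^\dag*\B\|_\F^2}{R^2}=\ekl ,$$
and Algorithm 1 attains the infimum.
\end{theorem}

\begin{proof}
Theorem \ref{main} with $C=1$ bounds the left side below by $(1-\delta)^2\ekl$ for every $\delta\in(0,1)$.

For the upper bound, condition on the first phase and put $\cE=\Z^{(\ell)}-(\B-\A*\A^\dag*\B)$. The error $\D^{(s)}=\X^{(s)}-\A^\dag*\B$ after $s$ horizontal steps lies in $\ran_K(\A^\top)$. Suppose that the next step uses slice $i$. Put $\alpha_i=1/(\lambda_{\rm r}\|\A_{i,:,:}\|_\F^2)$ and $\mathcal U=\A_{i,:,:}*\D^{(s)}$. Then
$$\D^{(s+1)}=\D^{(s)}-\alpha_i(\A_{i,:,:})^\top*(\mathcal U+\cE_{i,:,:}).$$
Since $\alpha_i\|\A_{i,:,:}\|_2^2\le1$, we have
\begin{align*}
\|\D^{(s+1)}\|_\F^2&\le\|\D^{(s)}\|_\F^2-2\alpha_i\langle\mathcal U,\mathcal U+\cE_{i,:,:}\rangle+\alpha_i\|\mathcal U+\cE_{i,:,:}\|_\F^2\\
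&=\|\D^{(s)}\|_\F^2-\alpha_i\|\mathcal U\|_\F^2+\alpha_i\|\cE_{i,:,:}\|_\F^2 .
\end{align*}
Let $p_0=\sigma^2/(\lambda_{\rm r}\|\A\|_\F^2)$, which lies in $[p,1]$. Averaging over $i$ gives
$$\E\big[\|\D^{(s+1)}\|_\F^2\mid\D^{(s)},\cE\big]\le(1-p_0)\|\D^{(s)}\|_\F^2+p_0\|\cE\|_\F^2/\sigma^2 .$$
We iterate this inequality and use $\|\D^{(0)}\|_\F\le R$ and (\ref{zrate}) to obtain
$$\E\|\D^{(k)}\|_\F^2\le\Big((1-p_0)^k+\big(1-(1-p_0)^k\big)(1-q)^\ell\Big)R^2\le\ekl R^2 .$$
This completes the proof.
\end{proof}

\begin{remark}
The alternating order does not attain $\varepsilon_{k,k}$. On a problem (\ref{family}), both indices are uniform. A step (\ref{zstep}) with $j\in T_\xi$ removes the $\mathbf u_\xi$ component of $\ft Z_\omega$. For $\xi\in\Xi$, a step (\ref{xstep}) with $i\in S_\xi$ sets the $\mathbf v_\xi$ component of $\ft X_\omega$ to $t\theta_\xi$ if that removal has already taken place, and to zero otherwise. Conditioning on the last step with $i\in S_\xi$ shows that TREK has
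$$\frac{\E\|\X^{(k)}-\A^\dag*\B\|_\F^2}{R^2}=(1-p)^k+p\sum_{s=1}^k(1-p)^{k-s}(1-q)^s .$$
For $p=q$ this is $(1+kp)(1-p)^k$, as in the matrix case \cite{Du}, whereas $\varepsilon_{k,k}<2(1-p)^k$.
\end{remark}

\subsection{Regularized and sparse tensor recovery}
For general $f$, the rate in \cite[Theorem 3.2]{DS} depends on an error bound constant $\nu$, which is obtained from strong admissibility. We show that, as a function of the number of slices, the error can be made to decay at the least squares rate without this assumption. Algorithm 2 discards the frequencies at which the horizontal and lateral samples have different ranks. A frequency can then contribute a wrong equation only if both samples fail there. Rank conditions of this kind are familiar from exact t-CUR decompositions; see, e.g., \cite{SYCH}.

\begin{center}
\begin{tabular}{p{0.94\textwidth}}
\toprule
{\bf Algorithm 2:} Regularized recovery with a rank test\\
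\midrule
\quad{\bf Input}: $\A$, $\B$, $f$, the sample sizes $k$ and $\ell$, and a penalty $\mu>0$.\\
\quad Form $I$ from $k$ independent draws and $J$ from $\ell$ independent draws according to (\ref{prob}).\\
\quad{\bf for} each frequency $\omega$ {\bf do}\\
\qquad Set $\mathbf H_\omega=\ft A_\omega(I,:)$ and $\mathbf G_\omega=\ft A_\omega(:,J)$.\\
\qquad If $\rank\mathbf H_\omega=\rank\mathbf G_\omega$, set $\ft P_\omega=\mathbf H_\omega^\dag\mathbf H_\omega$ and $\ft W_\omega=\mathbf H_\omega^\dag\big[(\mathbf G_\omega\mathbf G_\omega^\dag\ft B_\omega)(I,:)\big]$.\\
\qquad Otherwise, set $\ft P_\omega=0$ and $\ft W_\omega=0$.\\
\quad{\bf Output}: the minimizer $\X$ of $f(\X)+\mu\|\cP*\X-\W\|_\F$.\\
\bottomrule
\end{tabular}
\end{center}

The tensors $\cP$ and $\W$ with these Fourier slices are real, and multiplication by $\cP$ is an orthogonal projection. We first bound the rank deficiency of the samples.

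\begin{lemma}\label{defect}
Assume (\ref{class}), and let $r_\omega=\rank\ft A_\omega$. Then
$$\E[r_\omega-\rank\mathbf H_\omega]\le r_\omega(1-p)^k,\qquad \E[r_\omega-\rank\mathbf G_\omega]\le r_\omega(1-q)^\ell .$$
\end{lemma}

\begin{proof}
Let $\mathbf N$ be the orthogonal projector onto the vectors in the range of $\ft A_\omega^{\mathrm H}$ that are annihilated by the rows drawn so far. Its rank is the current deficiency. Drawing $i$ lowers this rank by one if $\ft A_\omega(i,:)\mathbf N\ne0$. The probability of drawing $i$ is at least
$$\frac{\|\A_{i,:,:}\|_2^2}{\lambda_{\rm r}\|\A\|_\F^2}\ge\frac p{\sigma^2}\|\ft A_\omega(i,:)\mathbf N\|^2 .$$
So the deficiency drops with probability at least $p\|\ft A_\omega\mathbf N\|_\F^2/\sigma^2\ge p\rank\mathbf N$. Each draw therefore multiplies its expectation by at most $1-p$. The proof for columns is the same.
\end{proof}

For a finite-valued strongly convex $f$, the optimality conditions for (\ref{mp}) provide a dual solution $\wh\Y\in\partial f(\wh\X)\cap\ran_K(\A^\top)$.

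\begin{theorem}\label{reg}
Let $(\A,\B)\in\cls(p,q)$, and let $r$ be the tubal rank of $\A$. Let $f$ be finite-valued and $\gamma$-strongly convex, that is, $f-\frac\gamma2\|\cdot\|_\F^2$ is convex with $\gamma>0$. If $\mu\ge\|\wh\Y\|_\F$ for some dual solution $\wh\Y$, then the output of Algorithm 2 satisfies
$$\E\|\X-\wh\X\|_\F^2\le2r\Big(\frac{\mu^2}{\gamma^2}+\frac{2\mu R}\gamma\Big)\ekl .$$
\end{theorem}

\begin{proof}
Put $\D=\X-\wh\X$, $\cE=\cP*\wh\X-\W$ and $\Y_0=\wh\Y-\cP*\wh\Y$. Strong convexity of the penalized objective and of $f$ gives
\begin{align*}
f(\wh\X)+\mu\|\cE\|_\F&\ge f(\X)+\mu\|\cP*\D+\cE\|_\F+\tfrac\gamma2\|\D\|_\F^2,\\
f(\X)&\ge f(\wh\X)+\langle\wh\Y,\D\rangle+\tfrac\gamma2\|\D\|_\F^2 .
\end{align*}
Moreover, $-\langle\wh\Y,\D\rangle\le\mu\|\cP*\D\|_\F+\|\Y_0\|_\F\|\D\|_\F$. Adding the two inequalities and using the triangle inequality, we get $\gamma\|\D\|_\F^2\le2\mu\|\cE\|_\F+\|\Y_0\|_\F\|\D\|_\F$. By Young's inequality,
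\begin{equation}\label{det}
\|\D\|_\F^2\le\frac{4\mu}\gamma\|\cE\|_\F+\frac1{\gamma^2}\|\Y_0\|_\F^2 .
\end{equation}

Fix $\omega$. The events $\rank\mathbf H_\omega<r_\omega$ and $\rank\mathbf G_\omega<r_\omega$ are independent, and each has probability at most $r\ekl$ by Lemma \ref{defect}. If neither occurs, then $\ft P_\omega=\ft A_\omega^\dag\ft A_\omega$, and the Fourier slice of $\Y_0$ at $\omega$ vanishes. In every case its norm is at most that of the corresponding slice of $\wh\Y$. By (\ref{pars}),
$$\E\|\Y_0\|_\F^2\le2r\ekl\mu^2 .$$

If the rank test fails at $\omega$, then $\ft E_\omega=0$. Suppose that it succeeds. Put $\mathbf B'_\omega=\ft A_\omega\ft A_\omega^\dag\ft B_\omega$, which is the Fourier slice of $\A*\wh\X$, and put $\mathbf U=\ft A_\omega^\dag(\mathbf B'_\omega-\mathbf G_\omega\mathbf G_\omega^\dag\mathbf B'_\omega)$. The range of $\mathbf G_\omega$ lies in that of $\ft A_\omega$, so $\mathbf B'_\omega-\mathbf G_\omega\mathbf G_\omega^\dag\ft B_\omega=\ft A_\omega\mathbf U$. Consequently,
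$$\ft E_\omega=\mathbf H_\omega^\dag\mathbf H_\omega\mathbf U,\qquad\|\ft E_\omega\|_\F\le\|\mathbf B'_\omega\|_\F/\sigma .$$
Also, $\mathbf U=0$ if $\rank\mathbf G_\omega=r_\omega$. Since the two ranks agree, $\ft E_\omega$ can be nonzero only if both events occur. Therefore,
$$\E\|\cE\|_\F\le\big(\E\|\cE\|_\F^2\big)^{1/2}\le r\ekl R .$$
Taking expectations in (\ref{det}) completes the proof.
\end{proof}

We now specialize to the sparse recovery model of \cite[section 4.2]{DS}. Let $N=N_2KN_3$ be the number of unknowns.

\begin{corollary}\label{sparse}
Let $f(\X)=\frac12\|\X\|_\F^2+\lambda\|\X\|_1$, where $\lambda\ge0$ and $\|\cdot\|_1$ is the entrywise $1$-norm. For all $\beta>0$, $p,q\in(0,1)$ and $k,\ell\ge1$,
$$\beta^2\ekl\ \le\ \inf_{(k,\ell)\text{-algorithms}}\ \sup_{\substack{(\A,\B)\in\cls(p,q)\\ R\le\beta\sqrt N}}\frac{\E\|\X-\wh\X\|_\F^2}N\ \le\ \frac{6(\beta+\lambda)^2}{\max\{p,q\}}\,\ekl .$$
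\end{corollary}

\begin{proof}
A dual solution has the form $\wh\Y=\wh\X+\lambda\mathcal S$, where the entries of $\mathcal S$ lie in $[-1,1]$. Multiplying by $\A^\dag*\A$ gives
$$\wh\Y=\A^\dag*\B+\lambda\A^\dag*\A*\mathcal S,\qquad \wh\X=\A^\dag*\B-\lambda(\mathcal S-\A^\dag*\A*\mathcal S).$$
Hence $\|\wh\Y\|_\F$ and $\|\wh\X\|_\F$ are at most $R+\lambda\sqrt N$. For the lower bound, apply Theorem \ref{main} with $R=\beta\sqrt N$, $C=1+\lambda/\beta$ and $\X'=\wh\X$, and let $\delta\to0$. For the upper bound, apply Theorem \ref{reg} with $\gamma=1$ and $\mu=(\beta+\lambda)\sqrt N$, and use (\ref{rank}).
\end{proof}

\section{Tensors with a prescribed tube length}

Theorem \ref{main} uses long tubes, while for $N_3=1$ a selector can reach zero error with a bounded number of slices. We now locate the transition. Let $\kappa\ge2$ be an integer and let $0<\tau<1$. Define $k^*=k^*(\kappa,\tau,N_3)$ as the least $k$ for which some $(k,k)$-algorithm with $b=0$ and $d=1$ achieves $\E\|\X-\A^\dag*\B\|_\F^2\le\tau R^2$ on all problems in $\cls(1/\kappa,1/\kappa)$ with tube length $N_3$.

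\begin{theorem}\label{tube}
There is an absolute constant $\Gamma_0$ such that, for every integer $\kappa\ge2$ and whenever $\Gamma:=\min\{1/\tau,N_3\}\ge\Gamma_0$,
$$\ln\Gamma-2\ln\ln\Gamma\ \le\ k^*\ln\frac\kappa{\kappa-1}\ \le\ \ln\Gamma+\ln8 .$$
\end{theorem}

\begin{proof}
Put $\vartheta=\ln(\kappa/(\kappa-1))$. Then $1\le\kappa\vartheta\le\ln4$ and $\vartheta\le\ln2$.

Theorem \ref{minimax} gives $k^*\le\lceil\vartheta^{-1}\ln(2/\tau)\rceil$, so $k^*\vartheta\le\ln(1/\tau)+\ln4$. Next let $k_0=\lceil\vartheta^{-1}\ln N_3\rceil$. By Lemma \ref{defect} and (\ref{rank}), some set $I$ of at most $k_0$ indices satisfies $\sum_\omega(r_\omega-\rank\mathbf H_\omega)\le\kappa$. While this sum is positive, adding a suitable index lowers it. Thus $k_0+\kappa$ horizontal slices suffice to reach rank $r_\omega$ at every frequency, and the same holds for lateral slices. For such $I$ and $J$, the tensor $\W$ of Algorithm 2 equals $\A^\dag*\B$. Hence $k^*\vartheta\le(k_0+\kappa)\vartheta\le\ln N_3+\ln8$. This proves the upper bound.

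For the lower bound, use the construction of section 3 with $r=m=\kappa$, $g=1$, $\eta=1/2$, and
$$k=\ell=\Big\lfloor\frac{\ln\Gamma-2\ln\ln\Gamma}\vartheta\Big\rfloor,\qquad n=\kappa\lceil4\ln^2\Gamma\rceil,\qquad L=\Big\lfloor\frac{N_3-1}2\Big\rfloor .$$
For large $\Gamma$, we have $1\le k\le\kappa\ln\Gamma\le n/2$ and $M=\kappa L\ge\kappa\Gamma/4$. Moreover,
$$\varphi_{\rm r}=\mathrm e^{-\vartheta k}\prod_{i=0}^{k-1}\Big(1-\frac i{(\kappa-1)(n-i)}\Big)\ge\mathrm e^{-\vartheta k}\Big(1-\frac{2k^2}{\kappa n}\Big)\ge\frac{\ln^2\Gamma}{2\Gamma}.$$
Both terms of $\bar w$ in (\ref{wbar}) are nonnegative, so $\bar w\ge\ln^2\Gamma/(4\Gamma)$ and $M\bar w\ge\kappa\ln^2\Gamma/16$. On the other hand, $x\ln(\mathrm en/x)$ increases on $(0,n]$, so
$$\ln Q\le2k\ln\frac{\mathrm en}k\le2\kappa\ln\Gamma\,\ln\frac{\mathrm e\lceil4\ln^2\Gamma\rceil}{\ln\Gamma}=O(\kappa\ln\Gamma\ln\ln\Gamma)$$
with an absolute implied constant. For $\Gamma$ above an absolute constant, (\ref{cond}) therefore holds and $\Lambda=4\ln(2^{3/2}Q)\le M\bar w/4$. By (\ref{fa}), every $(k,k)$-algorithm with $b=0$ and $d=1$ has a problem on which
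$$\frac{\E\|\X-\A^\dag*\B\|_\F^2}{R^2}\ge\frac12\cdot\frac{\bar w}4\ge\frac{\ln^2\Gamma}{32\Gamma}>\frac1\Gamma\ge\tau .$$
Thus $k^*\ge k+1$, which completes the proof.
\end{proof}

In particular, as $\tau\to0$, a tube length of $\lceil1/\tau\rceil$ is already enough to make the random sampling of Algorithm 1 optimal to leading order, uniformly in $\kappa$.

\section{Concluding remarks}

We have determined the minimax error of tensor least squares from $k$ horizontal and $\ell$ lateral slices on the class defined by the constants of Du and Sun. Their two contraction factors are optimal on this class, even against a selector that knows the problem. The same factors govern sparse tensor recovery.

These are worst-case statements about the number of distinct slices. Our hard tensors are rank deficient and have more slices than the algorithm may use. Their residual is large, which is allowed because (\ref{old}) does not depend on it. The results do not exclude accelerated rates that depend on $N_1$ or $N_2$ \cite{LS,LW}, gains from parallel block updates, or gains from sketches that mix all slices. Algorithm 2 solves a convex subproblem exactly, so Theorem \ref{reg} does not bound arithmetic cost. It remains open whether its rate can be attained at the cost per step of RREK, and whether the factor $r$ in its bound is necessary.

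\end{document}
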